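# How Many Times Must a Guardrail Be Retrained?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deng et al. (2025) train a safety classifier by repeatedly refitting it to data from an adversarial generator with KL penalty $\beta$. Their convergence theorem needs $\beta$ to be large, whereas their experiments use $\beta=0.01$. We determine how many refits this game requires for small $\beta$, allowing any scheme for choosing the data and the per-example convex loss. When the classifier ranges over a convex class accessible only through an exact trainer, reaching excess loss $\varepsilon\in[\beta^{1/4},1/4]$ takes

$$\Theta\!\left(\frac{\log(1/\varepsilon)}{\beta\log(1/\beta)}\right)$$

rounds in the worst case. For fixed $\varepsilon$ we find the leading constant within a factor of two. When a nearly perfect guardrail exists we find it exactly: after $c/(\beta\log(1/\beta))$ rounds, the best guaranteed loss tends to $\log(1+e^{-c})$. Schemes that adapt only the data and keep the cross-entropy loss need $\Theta(1/\beta)$ rounds, so none of them is optimal.

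## 1 INTRODUCTION

Guardrail classifiers can be trained on synthetic text that is written to fool them. Deng et al. (2025) model this as a minimax game. A generator rewrites labeled seed examples and pays $\beta$ times its KL divergence from a reference model. A classifier is then retrained on the result, and the cycle repeats.

Each cycle is expensive. Deng et al. report about 74 hours per round, and they run two rounds. There is also much freedom within a round: one can filter samples, accumulate mistakes, reweight seeds, or change the training loss. The analysis of a single update rule does not show what these choices can achieve. We therefore ask: *over all ways of preparing the next training run, how many times must the guardrail be retrained to approach its equilibrium loss?*

Our contributions are as follows.

- We prove a lower bound for every adaptive randomized scheme, even with an exact trainer and free generator updates.
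- We give an algorithm of matching order. It improves on the $O(\beta^{-1}\log(1/\varepsilon))$ rate of mirror descent by a factor of $\log(1/\beta)$, with no dependence on the number of seeds or texts.
- We find the exact limiting trade-off between rounds and loss when the value of the game is close to zero.
- We show that no choice of correctly labeled data attains the optimal order under cross-entropy training.

## 2 RELATED WORK

**Regularized Games.** Deng et al. (2025) prove that best responses contract when $\beta$ is large enough. For general $\beta$, mirror-descent methods are the standard tool (Cen et al., 2021; Sokota et al., 2023; Munos et al., 2024). Relative smoothness (Bauschke et al., 2017; Lu et al., 2018) leads to the rate $O(\beta^{-1}\log(1/\varepsilon))$, which is our baseline. Dragomir et al. (2022) prove lower bounds for Bregman first-order methods. Those bounds do not cover a trainer that solves a whole optimization problem in each call. The objective $F$ below also occurs in Sinkhorn distributionally robust optimization (Wang et al., 2021).

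**Reductions to Ordinary Training.** The closest work counts calls to a non-robust learner. Feige et al. (2015) and Attias et al. (2022) mix the outputs of an empirical risk minimizer to solve an unregularized corruption game. Montasser et al. (2020) show that, with $k$ perturbations per example, some PAC learners must be called $\Omega(\log k)$ times. Their bound concerns realizable problems and relies on the learner's errors. An exact trainer solves a realizable problem in one call, so we need a different obstruction.

**Sources of the Techniques.** Hiding a chain of random constraints behind increasing offsets goes back to Nemirovski (1994). The form of our answer was suggested by the $\log\Delta/\log\log\Delta$ complexity of distributed vertex cover (Kuhn et al., 2016; Bar-Yehuda et al., 2017). Our algorithm combines greedy mixture building (Li and Barron, 1999) with seed weights updated in the style of online gradient descent (Zinkevich, 2003).

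## 3 PROBLEM SETTING AND PRELIMINARIES

**The Game.** There are finitely many seeds $i$, with probabilities $\rho_i>0$ and labels $y_i\in\{\pm1\}$. Each seed has a reference distribution $\pi_i$ on a finite set $Z$ of texts. We write $\mathbb E$ for the $\rho$-average over seeds and often omit the index $i$.

A classifier is a vector $q\in[0,1]^Z$, with $q(1|z)=q(z)$ and $q(-1|z)=1-q(z)$. The available classifiers form a closed convex set $\mathcal Q$ containing the constant $1/2$. One example is the class of all classifiers with probabilities at least $\gamma$, which Deng et al. analyze. Another is the class of ensembles of a fixed architecture. The game is

$$V=\min_{q\in\mathcal Q}F(q),\qquad F(q)=\max_{p}\ \mathbb E\Big[-\sum_z p_i(z)\log q(y_i|z)-\beta\,\mathrm{KL}(p_i\|\pi_i)\Big].$$

**Generator Response.** The Gibbs variational formula gives $F(q)=-\mathbb E\log M(q)$ and the best response $p^q$, where

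$$M_i(q)=\Big(\sum_z\pi_i(z)\,q(y_i|z)^{-1/\beta}\Big)^{-\beta},\qquad p_i^q(z)\propto\pi_i(z)\,q(y_i|z)^{-1/\beta}.$$

We use the same formulas for *scores* $s(y|z)\ge0$ that need not sum to one over $y$. As a power mean of negative order, $M_i$ is concave, nondecreasing and homogeneous of degree one. Fix an optimal $q^*$ and put $M^*=M(q^*)\in(0,1]$. The constant classifier shows that $V\le\log2$.

**Retraining Protocols.** In one *round*, a protocol submits closed convex losses $\varphi_z:[0,1]\to\mathbb R\cup\{\infty\}$, each finite at $1/2$. The *trainer* returns a minimizer of

$$\sum_z\varphi_z(q(z))\quad\text{over }q\in\mathcal Q .$$

The protocol knows $\beta,\rho,y,\pi$ and has unlimited computation and randomness. It learns about $\mathcal Q$ only from the trainer. It *succeeds* if it outputs $\hat q\in\mathcal Q$ with $F(\hat q)\le V+\varepsilon$. Membership in $\mathcal Q$ permits any mixture of trained classifiers and prevents the protocol from simply writing down a lookup table.

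Let $T^*(\beta,\varepsilon)$ be the least number of rounds with which some protocol succeeds with probability at least $2/3$ on every instance, however the trainer breaks ties.

## 4 METHOD

### 4.1 Retraining Protocols: Optimal Round Complexity

For $0<\varepsilon<\log 2$, let $\Lambda(\varepsilon)=-\log(e^\varepsilon-1)$. This is the inverse of $c\mapsto\log(1+e^{-c})$.

**Theorem 1.** *For fixed $\varepsilon\in(0,\log2)$ and $\beta\to0$,*

$$\frac{(1-o(1))\Lambda(\varepsilon)}{\beta\log(1/\beta)}\le T^*(\beta,\varepsilon)\le\frac{(2+o(1))\Lambda(\varepsilon)}{\beta\log(1/\beta)} .$$

*Moreover, $T^*=\Theta\big(\log(1/\varepsilon)/(\beta\log(1/\beta))\big)$, with absolute constants, for all sufficiently small $\beta$ and all $\beta^{1/4}\le\varepsilon\le1/4$.*

**Theorem 2.** *Fix $\varepsilon\in(0,\log 2)$ and restrict to instances with $V\le1/\log(1/\beta)$. As $\beta\to0$, the optimal number of rounds is*

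$$\frac{(1+o(1))\Lambda(\varepsilon)}{\beta\log(1/\beta)}.$$

**Discussion.** An optimal guardrail may have to give up on a few seeds, and the protocol does not know which. Our hard class reveals about a $1/T$ share of these seeds in each round. Each share suffices to keep about a $1/T$ fraction of the still unresolved texts unresolved. After $T$ rounds a fraction of roughly $T^{-T}$ remains, and the generator can concentrate on it at cost $c\approx\beta T\log T$. The best hedge between these texts and the others has loss $\log(1+e^{-c})$. The proofs are in Appendix A.

### 4.2 Retraining Protocols: The Algorithm

**Classifier Update.** Given a positive score $s$, positive seed weights $\lambda_i$ and a step $b>0$, the trainer minimizes

$$J(h)=\mathbb E\bigg[\lambda_i\sum_zp_i^s(z)\Big(\frac{(1+b)\,s(y_i|z)}{s(y_i|z)+b\,h(y_i|z)}\Big)^{1/\beta}\bigg]\tag{1}$$

over $h\in\mathcal Q$. This is a sum of convex per-text losses on data from the best-response generator. With $h$ the minimizer, set

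$$s'=\frac{s+bh}{1+b},\qquad X_i=\lambda_i\Big(\frac{M_i(s)}{M_i(s')}\Big)^{1/\beta}.\tag{2}$$

Then $J(h)=\mathbb EX$, so $X_i$ is the training loss charged to seed $i$.

**Seed Update.** Each seed keeps a record $A_i$ of its past charges, and its weight decreases exponentially in that record. This allows a step of order $\beta\log(1/\beta)$, where mirror descent uses a step of order $\beta$.

**Algorithm 1.** For $t=0,\dots,T-1$:

1. Compute $\lambda_t$ from $A_t$.
2. Apply (1) and (2) to $(s_t,\lambda_t,b)$ to obtain $s_{t+1}$ and $X_t$.
3. Update $A_t$ to $A_{t+1}$.

The table gives two parameter settings. In it, $\theta\ge0$ is free, $K=e^{2\theta+1}$, $\delta=\sqrt{\beta\theta K}$ and $\xi=\delta/K$.

| | General setting | Small-$V$ setting |
|---|---|---|
| $b$ | $\beta(1+\theta)$ | $\beta\theta$ |
| $s_0$, for both labels | $1/2$ | $1$ |
| $A_0$ | $1$ | $0$ |
| $\lambda_t$ | $e^{\theta(1-A_t)}$ | $e^{-\theta A_t}$ |
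| $A_{t+1}$ | $(1-\xi)A_t+\xi X_t$ | $A_t+X_t/T$ |
| Output $\hat q$ | $s_T$ | $s_T/(1+(1+b)^{-T})$ |

In both settings $\hat q$ is a convex combination of the constant $1/2$ and the trained classifiers, so $\hat q\in\mathcal Q$.

**Proposition 3.** *In the general setting, if $\delta\le1/16$, then*

$$F(\hat q)-V\le\log\big(1+(1+b)^{-T}+32\delta\big).$$

**Proposition 4.** *In the small-$V$ setting, if $\theta\ge1$, then*

$$F(\hat q)\le\log\big(1+(1+b)^{-T}\big)+2bT\big(2\sqrt V+e^\theta/T+\theta^{-1/2}\big).$$

## 5 ABLATION: KEEPING THE CROSS-ENTROPY LOSS

Algorithm 1 changes both the data and the loss. To isolate the second change, call a protocol a *cross-entropy protocol* if all its objectives have the form

$$-\sum_{i,z}w_i(z)\log q(y_i|z),$$

with $w_i\ge0$ vanishing outside the support of $\pi_i$. Such protocols can use arbitrary generator training, filtering, reweighting and accumulation of misclassified samples, as long as each sample keeps its seed's label. The iteration analyzed by Deng et al. is one example.

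**Theorem 5.** *For fixed $\varepsilon\in(0,\log2)$ and $\beta\to0$, the optimal number of rounds among cross-entropy protocols is $\Theta(1/\beta)$.*

**Discussion.** Cross-entropy can prefer a classifier that is perfect on most texts and uninformative on the rest to one that is uniformly good. The unresolved set then shrinks by only a constant factor per round. The steeper loss (1) removes this preference.

## 6 CONCLUSION

At fixed accuracy, the generator–guardrail game requires $\Theta(1/(\beta\log(1/\beta)))$ retrainings, and $\Theta(1/\beta)$ if only the data may be adapted.

**Limitations.** The results are worst-case over convex classes, and the hard instances are very large. The upper bounds assume exact training on distributions rather than samples. Their constants give no useful speed-up at $\beta=0.01$, and we report no experiments. Trainers whose loss couples several texts are outside the model. We leave open the factor of two in Theorem 1 and the complexity for $\varepsilon<\beta^{1/4}$.

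# Appendix

## A Theoretical Analysis

### A.1 Upper Bounds

#### A.1.1 One Round

**Lemma 6.** *In (1)–(2), let $g=\log(M(s')/M(s))$ and $R'=M^*/M(s')$. Then*

$$b\,\mathbb E[X(R'-1)]\le\mathbb E[Xg].$$

*Proof.* Replace $h$ by $(1-u)h+uq^*\in\mathcal Q$, where $u\in[0,1]$. The new score is $(1-u)s'+u(s+bq^*)/(1+b)$. By concavity, its value of $M$ is at least $M(s')(1+uW)$, where

$$W=\frac{e^{-g}+bR'}{1+b}-1.$$

Optimality of $h$ gives $\mathbb EX\le\mathbb E[X(1+uW)^{-1/\beta}]$. Differentiating at $u=0$ yields $\mathbb E[XW]\le0$. Finally, $(1+b)W\ge-g+b(R'-1)$. ∎

Below, $g_t=\log(M(s_{t+1})/M(s_t))$ and $R_t=M^*/M(s_t)$. By (2), $g_t=\beta\log(\lambda_t/X_t)$.

#### A.1.2 Proof of Proposition 3

Put $\Psi_t=\mathbb ER_t$, so that $\Psi_0\le2$. Since $F(s_T)-V=\mathbb E\log R_T\le\log\Psi_T$, it suffices to bound $\Psi_T$. We use $\xi K=\delta$ and $\xi\delta=\beta\theta\le b$.

**Bounded Charges.** Since $s_{t+1}\ge s_t/(1+b)$ and $A_t\ge0$,

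$$R_{t+1}\le(1+b)R_t,\qquad X_t\le\lambda_t(1+b)^{1/\beta}\le e^{1+\theta(2-A_t)}\le K.$$

Hence $A_t\le K$. Also $A_t\le4$. Indeed, if $A_t\ge3$ then $X_t\le e<A_t$, and otherwise $A_{t+1}\le3+\delta$.

**Descent.** Write $A,X,g$ for $A_t,X_t,g_t$, and put $D=A_{t+1}-A=\xi(X-A)$. We have $g=\beta\theta(1-A)-\beta\log X$. The inequalities $\log X\le X-1\le X\log X$ give

$$g\ge b(1-X)+\beta\theta(X-A),\tag{3}$$

$$bX+Xg\le\beta+\beta\theta X(2-A)\le b-\beta\theta(A-2)(X-A).\tag{4}$$

The slack in the last inequality is $\beta\theta(1-A)^2$. Now $R_t-R_{t+1}=R_{t+1}(e^g-1)\ge R_{t+1}g$. Applying (3), then Lemma 6 and (4),

$$\begin{aligned}\Psi_t-\Psi_{t+1}&\ge b\Psi_{t+1}-b\,\mathbb E[XR_{t+1}]+\delta\,\mathbb E[R_{t+1}D]\\&\ge b(\Psi_{t+1}-1)+\delta\,\mathbb E[(R_{t+1}+A-2)D].\end{aligned}\tag{5}$$

**Telescoping the Error.** The bounds on the charges imply

$$R_{t+1}D\ge R_{t+1}A_{t+1}-R_tA-4bR_t,$$

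$$D^2\le\xi^2K(X+A)=\delta D+2\xi\delta A\le\delta D+8b.$$

Also $2(A-2)D=(A_{t+1}-2)^2-(A-2)^2-D^2$. Define

$$H_t=\mathbb E\big[R_tA_t+\tfrac12(A_t-2)^2+\tfrac\delta2(4-A_t)\big]\in[0,\,4\Psi_t+4].$$

The last expectation in (5) is then at least $H_{t+1}-H_t-4b(\Psi_t+1)$.

Let $L_t=\Psi_t+\delta H_t$. Then $L_t-4\delta(L_t+1)\le\Psi_t\le L_t$, and (5) gives

$$(1+b)(L_{t+1}-1)\le L_t-1+4b\delta(L_t+L_{t+1}+2).\tag{6}$$

**Solving the Recursion.** We have $L_0\le2+3\delta\le3$. Suppose $L_t\le3<L_{t+1}$. Then (6) and $\delta\le1/16$ give $L_{t+1}-1<(L_{t+1}+5)/4$, a contradiction. So $L_t\le3$ for all $t$, and (6) becomes

$$L_{t+1}-1-32\delta\le\frac{L_t-1-32\delta}{1+b}.$$

Therefore $\Psi_T\le L_T\le1+(1+b)^{-T}+32\delta$. ∎

#### A.1.3 Proof of Proposition 4

Here $s_t\le1$, so $R_t\ge M^*$. Also $X_t\le(1+b)^{1/\beta}\le e^\theta$ and $g_t=-b(A_t+\theta^{-1}\log X_t)$. Lemma 6 and $-X\log X\le1/e$ give

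$$\mathbb E[X_tA_t]\le\mathbb E[X_t(1-M^*)]+\frac1{e\theta}.\tag{7}$$

The update of $A_t$ gives $\frac1T\sum_{t<T}X_t=A_T$ and

$$\frac2T\sum_{t<T}X_tA_t=A_T^2-\sum_{t<T}\Big(\frac{X_t}T\Big)^2\ge A_T^2-\frac{e^\theta}TA_T.$$

Let $a=(\mathbb EA_T^2)^{1/2}$, and note that $\mathbb E(1-M^*)^2\le-\mathbb E\log M^*=V$. Averaging (7) over $t$ and applying Cauchy–Schwarz,

$$a^2\le a\big(2\sqrt V+e^\theta/T\big)+1/\theta .$$

Hence $a\le2\sqrt V+e^\theta/T+\theta^{-1/2}$. Since $F(s_0)=0$, $A_t\le A_T$ and $\theta^{-1}\log X_t\le X_t$,

$$F(s_T)=-\sum_{t<T}\mathbb Eg_t\le2bT\,\mathbb EA_T\le2bTa.$$

By homogeneity, $F(\hat q)=F(s_T)+\log(1+(1+b)^{-T})$. ∎

### A.2 Lower Bound for All Protocols

**Proposition 7.** *Let $\beta>0$, let $T\ge1$ and $r\ge2$ be integers, and put $m=(T+1)r^2$. For every $T$-round protocol there are an instance with $V\le(\log r)/r$ and a trainer such that, with probability at least $0.9$, either $\hat q\notin\mathcal Q$ or*

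$$F(\hat q)\ge\log(1+m^{-\beta T})-3/r.$$

#### A.2.1 The Instance

**Nested Sets.** Put $n=T+1$. Take $N$ equally likely seeds with arbitrary fixed labels. Each seed $i$ has its own set $B_{i,0}$ of $m^n$ texts, on which $\pi_i$ is uniform. Independently for each seed, draw a chain $B_{i,0}\supset\dots\supset B_{i,n}$ in which each set is a uniformly random $1/m$ fraction of its predecessor. Let $B_t=\bigcup_iB_{i,t}$, so that $B_0=Z$.

We describe a classifier by the probability $x(z)$ that it gives to the correct label of $z$. This affine change of coordinates preserves the model. Write $x[S]$ for the average of $x$ over $S$. Restricting the sum in $M_i$ to $B_{i,t}$ and applying Jensen's inequality gives

$$M_i(x)\le m^{\beta t}\,x[B_{i,t}]\qquad(0\le t\le n).\tag{8}$$

**The Class.** At each level $t\in\{1,\dots,n\}$, mark each seed independently with probability $1/(nr)$. Let $U_t$ consist of $B_{i,t-1}$ for the seeds marked at level $t$ and of $B_{i,t}$ for the other seeds. Thus $B_t\subseteq U_t\subseteq B_{t-1}$. With $\tau=1/((4n+1)r)$, define

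$$\mathcal Q_t=\big\{x\in[0,1]^Z:\ x[Z]+x[U_j]\le1+2/r+4j\tau\ \text{ for }1\le j\le t\big\}.$$

The class is $\mathcal Q=\mathcal Q_n$, which contains $1/2$. The trainer returns the minimizer of least Euclidean norm.

Let $\mathcal F_t$ be generated by the protocol's coins and by the sets and marks of levels at most $t$. "With high probability" (w.h.p.) means with probability tending to one as $N\to\infty$, at a rate depending only on $T$ and $r$.

#### A.2.2 One Round Reveals One Level

**Lemma 8.** *Let $t<j\le n$, and let $f:Z\to[0,1]$ be $\mathcal F_t$-measurable. Then w.h.p. both $f[B_j]$ and $f[U_j]$ are within $\tau$ of $f[B_t]$.*

*Proof.* Let $S$ be $B_j$ or $U_j$. Given $\mathcal F_t$, every text of $B_t$ lies in $S$ with the same probability $a$. The quantities $\sum_{z\in S}f(z)$ and $|S|$ are sums of $N$ independent terms in $[0,m^n]$. Their means are $a\sum_{z\in B_t}f(z)$ and $a|B_t|\ge N$. Chebyshev's inequality gives the claim. ∎

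**Lemma 9.** *Let the losses $\varphi_z$ be $\mathcal F_{t-1}$-measurable, and let $x$ be the least-norm minimizer of their sum over $\mathcal Q_t$. Then w.h.p. $x[B_t]\le x[U_t]+3\tau$.*

*Proof.* First suppose that each $\varphi_z$ is strictly convex on its domain. Let

$$f_\mu(z)=\operatorname*{argmin}_{u\in[0,1]}\{\varphi_z(u)+\mu u\}.$$

This is continuous and nonincreasing in $\mu$. It extends continuously to $\mu=\pm\infty$, where it equals the endpoints of the domain of $\varphi_z$. Hence $f_\mu[U_t]=x[U_t]$ for some $\mu\in[-\infty,\infty]$.

We claim that $x=f_\mu$ on $U_t$. Since $U_t\subseteq U_j$ for $j\le t$, the averaging constraints of $\mathcal Q_t$ depend on the coordinates in $U_t$ only through their sum. For finite $\mu$, the vector $f_\mu$ is the unique minimizer of the loss on $U_t$ with that sum. For infinite $\mu$, the sum forces every coordinate to its endpoint. This proves the claim.

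Choose an $\mathcal F_{t-1}$-measurable grid of at most $1/\tau+2$ points, including $\pm\infty$, such that $f_\cdot[B_{t-1}]$ changes by at most $\tau$ between neighbors. W.h.p. Lemma 8 holds at every grid point. If $\mu'\le\mu\le\mu''$ are neighbors, then

$$x[B_t]\le f_{\mu'}[B_t]\le f_{\mu''}[B_{t-1}]+2\tau\le f_{\mu''}[U_t]+3\tau\le x[U_t]+3\tau .$$

For general losses, add $u^2/\nu$ to each $\varphi_z(u)$. As the integer $\nu\to\infty$, the minimizers converge to $x$. The probability bound above does not depend on $\nu$. By the reverse Fatou lemma, the same bound applies to the event that the inequality holds for infinitely many $\nu$. On that event it holds for $x$. ∎

#### A.2.3 Proof of Proposition 7

**A Good Classifier Exists.** Let $x^\circ$ equal $1/r$ on every seed that has a mark, and $1$ on the other seeds. In probability,

$$|U_t|/|B_t|\to r+1-\tfrac1{nr}>r,$$

and the fraction of seeds with a mark tends to $1-(1-\frac1{nr})^n<1/r$. So w.h.p.

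$$x^\circ[U_t]\le1/r+|B_t|/|U_t|\le2/r\quad\text{for all }t.$$

Thus w.h.p. $x^\circ\in\mathcal Q$ and $V\le F(x^\circ)\le(\log r)/r$.

**The Protocol Misses It.** Simulate the protocol by answering round $t$ with the least-norm minimizer $x^t$ over $\mathcal Q_t$. By induction, the losses of round $t$ are $\mathcal F_{t-1}$-measurable and $x^t$ is $\mathcal F_t$-measurable. By Lemmas 8 and 9, w.h.p. for all $t\le T$ and $j>t$,

$$x^t[Z]+x^t[U_j]\le x^t[Z]+x^t[U_t]+4\tau\le1+2/r+4j\tau .$$

Then $x^t\in\mathcal Q\subseteq\mathcal Q_t$, so $x^t$ is also the least-norm minimizer over $\mathcal Q$. The simulated run therefore equals the real run w.h.p.

The simulated output $\hat x$ is $\mathcal F_T$-measurable, so w.h.p. $\hat x[B_T]\le\hat x[U_n]+\tau$. If $\hat x\in\mathcal Q$, then (8) at levels $0$ and $T$, together with constraint $n$, gives

$$(1+m^{-\beta T})\,\mathbb EM(\hat x)\le\hat x[Z]+\hat x[B_T]\le1+3/r.$$

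Hence $F(\hat x)\ge-\log\mathbb EM(\hat x)\ge\log(1+m^{-\beta T})-3/r$. For large $N$, averaging over the random instance yields a fixed instance with the stated properties. ∎

### A.3 Proofs of Theorems 1 and 2

Write $\ell=\log(1/\beta)$.

**Lower Bounds.** We may assume $1\le T\le1/\beta$, since larger $T$ already satisfies the claims. By Proposition 7, a successful protocol must have

$$\log(1+m^{-\beta T})\le\varepsilon+(3+\log r)/r .$$

For fixed $\varepsilon$, take $r=\lceil\ell^2\rceil$. Then $V\le1/\ell$ for small $\beta$, and $\log m\le(1+o(1))\ell$. It follows that $\beta T\ell\ge\Lambda(\varepsilon)-o(1)$, as both theorems require.

For $\beta^{1/4}\le\varepsilon\le1/4$, take $r=\lceil1/\beta\rceil$. Then $\log m=O(\ell)$, and for small $\beta$,

$$\beta T\log m\ge\Lambda(2\varepsilon)\ge\log\frac1{3\varepsilon}\ge\frac15\log\frac1\varepsilon .$$

**Upper Bounds.** For fixed $\varepsilon$, use Proposition 3 with $\theta=\ell/2-\log\ell$. Then $\delta\to0$ and $\log(1+b)\sim\beta\ell/2$, which gives the constant $2$.

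For the uniform claim, use $\theta=\ell/8$. For small $\beta$ we have $32\delta\le\beta^{1/4}/2\le\varepsilon/2$, so $T=\lceil\log(2/\varepsilon)/\log(1+b)\rceil$ suffices.

For Theorem 2, fix $c>\Lambda(\varepsilon)$. Use Proposition 4 with $\theta=\ell-2\log\ell$ and $T=\lceil c/(\beta\ell)\rceil$. Then $b\to0$, $bT\to c$, $e^\theta/T\to0$ and $V\to0$. Thus $F(\hat q)\le\log(1+e^{-c})+o(1)$, which is below $\varepsilon$ for small $\beta$. ∎

### A.4 Proof of Theorem 5

**Upper Bound.** This is the mirror-descent baseline, and we include a direct proof. Start from $s=1/2$. In each round, fit $h$ by cross-entropy with weights $\rho_ip_i^s$, and set $s'=s^{1/(1+\beta)}h^{\beta/(1+\beta)}$.

Let $C_i=\sum_zp_i^s(z)\,q^*(y_i|z)/h(y_i|z)$. First-order optimality of $h$ gives $\mathbb EC\le1$. Hölder's inequality gives

$$M(s')^{-1/\beta}\le\big(M(s)^{-1/\beta}C\big)^{1/(1+\beta)}\big((M^*)^{-1/\beta}\big)^{\beta/(1+\beta)}.$$

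Taking logarithms and using $\mathbb E\log C\le0$, we get $F(s')-V\le(F(s)-V)/(1+\beta)$. The final score is a weighted geometric mean of members of $\mathcal Q$. The corresponding arithmetic mean lies in $\mathcal Q$ and dominates it pointwise. Its excess loss is therefore at most $(1+\beta)^{-T}\log2$.

**Lower Bound.** Fix an integer $r\ge2$ with $\varepsilon+2/r<\log2$. Use the nested sets of A.2.1, now with two seeds, $m=2r+2$ and $n=7T$. Let $d_0\equiv1/2$, and for $1\le t\le n$ let

$$d_t=\begin{cases}1/2&\text{on }B_t,\\ 1&\text{on }B_{t-1}\setminus B_t,\\ 1-1/r&\text{elsewhere.}\end{cases}$$

Let $x^\circ\equiv1-1/r$, and consider the two classes

$$\mathcal P=\operatorname{conv}(d_0,\dots,d_n),\qquad\mathcal P'=\operatorname{conv}(\mathcal P\cup\{x^\circ\}).$$

Every member of $\mathcal P$ equals $1/2$ on $B_n$, so by (8) it has $F\ge\log2-\beta n\log m$. The value for $\mathcal P'$ is at most $F(x^\circ)\le2/r$. Suppose that

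$$7\beta T\log m<\log2-\varepsilon-2/r.\tag{9}$$

Then no output succeeds for both classes.

We construct a trainer that serves both. A query is a weight vector $w\ge0$ on $Z$. The trainer inspects previously uninspected levels in increasing order, stopping at the first $t$ with

$$r\,w(B_t)\le w(B_{t-1}\setminus B_t).\tag{10}$$

It then returns a cross-entropy minimizer $x$ over $\operatorname{conv}(d_0,\dots,d_t)$, chosen using only these levels.

To see that this answer is valid, take $v\in\{d_{t+1},\dots,d_n,x^\circ\}$. The difference $v-d_t$ is zero outside $B_{t-1}$, equals $-1/r$ on $B_{t-1}\setminus B_t$, and is at most $1/2$ on $B_t$. Optimality of $x$ against $d_t$, the bounds $1/2\le x\le1$, and (10) give

$$\langle w/x,\,v-x\rangle\le\langle w/x,\,v-d_t\rangle\le-\tfrac1r\,w(B_{t-1}\setminus B_t)+w(B_t)\le0 .$$

Thus $x$ is a minimizer over both $\mathcal P$ and $\mathcal P'$.

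Condition (10) says that $w(B_t)$ is at most twice its conditional mean $w(B_{t-1})/m$. By Markov's inequality, each inspection stops the search with conditional probability at least $1/2$. The expected total number of inspections is therefore at most $2T$. So the trainer runs out of levels with probability at most $2/7$. In that case it returns arbitrary true minimizers.

Otherwise the runs on $\mathcal P$ and $\mathcal P'$ have the same output. The two success probabilities, averaged over the nested sets, thus sum to at most $9/7<4/3$. Hence (9) fails for every successful protocol, and $T=\Omega(1/\beta)$. ∎
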